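\documentclass[letterpaper,10pt,conference]{IEEEtran}
\usepackage{amsmath,amssymb}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\def\qedp{\hspace*{\fill}~{\tiny $\blacksquare$}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\ave}{\operatorname{ave}}
\newcommand{\sign}{\operatorname{sign}}
\newcommand{\osc}{\operatorname{osc}}
\newcommand{\neigh}[1]{\mathcal{N}_{#1}}

\title{Worst-Case Fuel Consumption of Self-triggered Coordination under Denial-of-Service}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A jammer that cannot prevent consensus may still make it expensive. We study the fuel, or distance travelled, in a self-triggered ternary consensus protocol on a connected undirected graph with $n$ nodes. We prove two bounds that hold for every Denial-of-Service pattern and every quantizer sensitivity. First, the squared fuel of an agent is at most the initial Laplacian energy times the largest effective resistance from that agent. Second, the fuel is at most an absolute constant times $n$ times the initial range. For suitable initial states, small sensitivity and almost all initial clocks, an informed attacker using finitely many bursts approaches the first bound on every graph, and forces nearly $n-1$ times the range on a path. If the clocks start together and $n\ge3$, it can still force nearly half of the latter amount.
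\end{abstract}

\section{Introduction}

Mobile agents that coordinate over a wireless medium are exposed to Denial-of-Service (DoS) attacks, and they carry a limited supply of fuel. A guarantee of convergence under attack is of little use if the supply can run out first.

Senejohnny, Tesi and De Persis \cite{STD15} adapted the self-triggered ternary protocol of \cite{DF13} to a shared medium, which an attacker can only switch on or off as a whole. They showed that the agents eventually stop under any attack. They also showed that the agents stop at an approximate consensus under a \emph{Persistency-of-Communication} (PoC) condition. Later work treats attacks on single links, with an estimate of the consensus time \cite{STD17}, and randomized polling \cite{CKHI}. Here we ask \emph{how far the attacker can make the agents travel before they stop}.

The Lyapunov inequality in \cite{STD15,DF13} gives one answer: the total distance is at most $x(0)^\top Lx(0)/\varepsilon$, where $L$ is the graph Laplacian and $\varepsilon$ is the sensitivity of the quantizer. This bound diverges as $\varepsilon\to0$. Outside the DoS literature, the closest result we know is due to G\"unt\"urk and Thao \cite{GT}. It shows that relaxed projections onto finitely many subspaces of a Euclidean space, taken in any order, trace a path of bounded length. This covers node-by-node averaging, but the constant depends on the geometry of the subspaces. Chazelle's $s$-energy \cite{Cha} bounds the motion in averaging systems on changing graphs. That bound is exponential in $n$, and it needs reciprocal influence, which fails when a jammed agent stands still and its neighbors move. Sharp results on asynchronous averaging are available for consensus times under Poisson clocks \cite{EPP}, which are not adversarial.

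We determine the worst case in two senses. Relative to the initial energy $x(0)^\top Lx(0)$, we find the best constant that is uniform in $\varepsilon$ and in the initial clocks, for every connected undirected graph and every weighting of the agents. Relative to the initial range, we show that the worst case for one agent, over all such graphs with $n$ nodes, is of order exactly $n$. Both results start from the fact that the vector of distances travelled has no more Laplacian energy than the initial state.

The proofs borrow several ideas. We regard the local disagreements as signed masses that are passed to neighbors, so that fuel plays the role of the odometer of a divisible sandpile \cite{LMPU}. Lemma~\ref{lem:ctw} is a version, for divisible masses, of the potential of Coppersmith, Tetali and Winkler \cite{CTW} for two random walks scheduled by an adversary. Reversing the order of updates is a familiar duality, used for instance in \cite{EPP}, and the decomposition in Section~\ref{sec:multi} is a form of chaining.

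Section II describes the model. Section III states the results and then proves them. Section IV works out an example, and Section V concludes.

\emph{Notation.} We write $e_i$ for the coordinate vectors and $\one$ for the vector of ones. Absolute values and inequalities of vectors are entrywise. The range of a vector is $\osc(x)=\max_ix_i-\min_ix_i$.

\section{Problem Formulation}

\subsection{Distributed Control System}

Let $G=(I,E)$ be a simple connected undirected graph on $I=\{1,\dots,n\}$, $n\ge2$. Node $i$ has neighbor set $\neigh i$ and degree $d_i$. Let $L$ be the Laplacian and $L^+$ its pseudoinverse. We put
\[
\langle y,z\rangle=y^\top Lz,\qquad \langle a,b\rangle_*=a^\top L^+b,
\]
and denote the corresponding seminorms by $\|\cdot\|$ and $\|\cdot\|_*$. Thus $\|y\|^2=\sum_{\{i,j\}\in E}(y_i-y_j)^2$, and
\begin{equation}\label{eq:cs}
|a^\top y|\le\|a\|_*\|y\|\qquad\text{if }\one^\top a=0 .
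\end{equation}
The effective resistance is $R_{ij}=\|e_i-e_j\|_*^2$. We use three classical facts \cite{LP}. First, $R_{ij}$ is at most the graph distance from $i$ to $j$. Second, $\sum_{\{i,j\}\in E}R_{ij}=n-1$ (Foster's theorem). Third, the Green function $\langle e_i-e_w,e_j-e_w\rangle_*$ of the graph grounded at $w$ is nonnegative. By the last fact,
\begin{equation}\label{eq:green}
\langle \hat p-e_w,\hat q-e_w\rangle_*\ge0
\end{equation}
for all probability vectors $\hat p,\hat q$ and all $w\in I$.

Node $i$ has a state $x_i$, a piecewise constant control $u_i$ and a clock $\theta_i$, with
\begin{equation}\label{eq:flow}
\dot x_i=u_i,\qquad \dot\theta_i=-1 .
\end{equation}
Whenever $\theta_i=0$, the node \emph{attempts} to measure $\ave_i=-(Lx)_i$. We take $u(0)=0$ and allow any $\theta(0)\in\mathbb R^n_{\ge0}$. The initialization used in \cite{STD15,DF13} is $\theta(0)=0$.

\subsection{Denial-of-Service}

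A \emph{DoS pattern} is a set $\Xi\subseteq[0,\infty)$ of times at which all attempts fail. Fix $\varepsilon>0$ and let $\Delta_i=\varepsilon/(4d_i)$. In the protocol of \cite{STD15}, an attempt of node $i$ at time $t$ starts a \emph{move} if $t\notin\Xi$ and $|\ave_i(t)|\ge\varepsilon$, and a \emph{rest} otherwise. The update is
\begin{equation}\label{eq:jump}
(u_i^+,\theta_i^+)=
\begin{cases}
\big(\sign\ave_i(t),\ \frac{|\ave_i(t)|}{4d_i}\big)&\text{for a move},\\[1mm]
(0,\ \Delta_i)&\text{for a rest}.
\end{cases}
\end{equation}
Attempts of node $i$ are at least $\Delta_i$ apart, so the solution is well defined. The \emph{fuel} of node $i$ is
\[
J_i=\int_0^\infty|u_i(t)|\,dt .
\]

The attacks considered in \cite{STD15} are unions of intervals. In any window of length $T$, at most $\eta+T/\tau_f$ intervals begin, and the time under DoS is at most $\kappa+T/\tau_d$. The PoC condition is
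\begin{equation}\label{eq:poc}
\frac1{\tau_d}+\frac{\max_i\Delta_i}{\tau_f}<1,
\end{equation}
with no restriction on the offsets $\eta$ and $\kappa$. Our upper bounds need none of these assumptions. Our lower bounds use \emph{finite attacks}, meaning finite unions of bounded intervals $[h,h+\tau)$. A finite attack belongs to the class of \cite{STD15} for any $\tau_f,\tau_d$ satisfying \eqref{eq:poc}, if $\eta$ is its number of intervals and $\kappa$ is their total length.

\subsection{Discussion}

An attack on the whole medium might seem only to pause the network. However, resting nodes retry at different instants, so a short gap in the attack can release one node and leave the others at rest. The attacker thus has a say in which nodes move. It has none in their direction, as the next lemma shows.

Call a bounded measurable function $\Lambda(t)=\operatorname{diag}(\lambda_i(t))$ with nonnegative entries a \emph{schedule}, and consider
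\begin{equation}\label{eq:lin}
\dot y=-\Lambda(t)Ly .
\end{equation}

\begin{lemma}\label{lem:lin}
Every state trajectory $x$ of \eqref{eq:flow}--\eqref{eq:jump} solves \eqref{eq:lin} for some schedule.
\end{lemma}

\emph{Proof.} We argue as in \cite{DF13}. Since $|\frac{d}{dt}\ave_i|\le2d_i$, a move that starts at time $s$ has $u_i\ave_i\ge|\ave_i(s)|/2\ge\varepsilon/2$ throughout. Take $\lambda_i=1/|\ave_i|$ during moves of node $i$, and $\lambda_i=0$ at other times. \qedp

The schedule depends on the trajectory. Once it is fixed, we are free to study other solutions of the same linear system.

\section{Main Results}

\subsection{Fuel Bounds}

The first three statements hold for \eqref{eq:flow}--\eqref{eq:jump} with arbitrary $\varepsilon>0$, $x(0)$, $\theta(0)$ and $\Xi$. We begin by comparing the consumption of neighboring agents.

\begin{proposition}\label{prop:energy}
The fuel vector is finite and satisfies
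\[
\sum_{\{i,j\}\in E}(J_i-J_j)^2\le\sum_{\{i,j\}\in E}\big(x_i(0)-x_j(0)\big)^2 .
\]
\end{proposition}

This inequality does not limit the consumption that is common to all agents. To include it, define for a probability vector $\pi$ on $I$
\[
\gamma(\pi)=\max_{w\in I}\|\pi-e_w\|_* .
\]

\begin{theorem}\label{thm:energy}
For every probability vector $\pi$,
\begin{equation}\label{eq:main}
\pi^\top J\le\gamma(\pi)\,\|x(0)\| .
\end{equation}
In particular, $J_i^2\le(\max_wR_{iw})\,x(0)^\top Lx(0)$ for every $i$.
\end{theorem}

On a clique with a long path attached, the right side of \eqref{eq:main} can be of order $n^{3/2}\osc(x(0))$. The next theorem shows that the fuel is always at most linear in $n$.

\begin{theorem}\label{thm:range}
There is an absolute constant $C$ such that
\[
J_i\le C\,n\,\osc(x(0))\qquad\text{for all }i\in I .
\]
One may take $C=4\cdot10^4$. If $G$ is a tree, then $J_i\le(n-1)\osc(x(0))$.
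\end{theorem}

In the lower bounds, the attack may depend on $G$, $\varepsilon$, $x(0)$ and $\theta(0)$. Let $\bar x$ be the vector with $\bar x_i=(-1)^i/2$, so that $\osc(\bar x)=1$.

\begin{theorem}\label{thm:lower}
Let $0<\beta<1$.
\begin{enumerate}
\item[(i)] For every $G$ and $\pi$ there is a nonconstant $x(0)$ such that, for all sufficiently small $\varepsilon$ and almost every $\theta(0)$, some finite attack gives $\pi^\top J\ge\beta\gamma(\pi)\|x(0)\|$.
\item[(ii)] Let $G$ be the path $1,2,\dots,n$ and let $x(0)=\bar x$. For all sufficiently small $\varepsilon$ and almost every $\theta(0)$, some finite attack gives $J_i\ge\beta(n-i)$ for all $i$.
\item[(iii)] Let $G$ be the same path, with $n\ge3$ and $\theta(0)=0$. There are states $x(0)$ arbitrarily close to $\bar x$ such that, for almost every sufficiently small $\varepsilon$, some finite attack gives $J_i\ge\beta(n-i)/2$ for all $i$.
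\end{enumerate}
\end{theorem}

\begin{remark}
These attacks block finitely many attempts, and only the status of the medium at attempts matters. They can therefore be replaced by finitely many pulses of arbitrarily small total length. Hence neither \eqref{eq:poc} nor a small $\kappa>0$ improves the worst case. We make no claim of sharpness when $\eta$ and $\kappa$ are both prescribed. \qedp
\end{remark}

\begin{remark}
The upper bounds are proved for all solutions of \eqref{eq:lin}. Replacing $y_i$ by the mean of its neighbors is a limit of such solutions. The bounds therefore also hold for the total variation of each coordinate in asynchronous DeGroot averaging, or Gauss--Seidel iteration for $L$, with updates in any order. Symmetry is essential here: on a directed triangle, such updates can rotate the state $(0,0,1)$ forever. \qedp
\end{remark}

\subsection{Energy Analysis}

In this subsection and the next, a schedule is fixed and ``solution'' refers to \eqref{eq:lin}. For a solution $y$ and $s\le t$, let
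\[
F^y(s,t)=\int_s^t|\dot y(\tau)|\,d\tau\ \in\mathbb R^n .
\]
Let $p$ and $q$ be the positive and negative parts of $Ly$, and put
\[
\mu=\one^\top p=\one^\top q,\qquad f=|\dot y|=\Lambda(p+q).
\]
The functions $p$ and $q$ are locally Lipschitz. Identities between derivatives are understood almost everywhere. We claim that
\begin{equation}\label{eq:pq}
\dot p=-L\Lambda p-\alpha,\qquad \dot q=-L\Lambda q-\alpha,\qquad \alpha\ge0 .
\end{equation}
By \eqref{eq:lin}, the two equations define the same vector $\alpha$. At any time, $p_i=0$ or $q_i=0$. If $p_i=0$, then $p_i$ is at a minimum, so $\dot p_i=0$ and $\alpha_i=\sum_{j\in\neigh i}\lambda_jp_j\ge0$. The case $q_i=0$ is symmetric. One may read $\alpha_i$ as the rate at which positive and negative mass cancel at node $i$.

Fix $s$, let $c(t)$ be a locally Lipschitz scalar function, and set
\begin{align}
\tilde F&=F^y(s,t)-c(t)\one,\notag\\
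Q&=\|\tilde F\|^2+2\tilde F^\top(p+q)+\|y\|^2 .\label{eq:Q}
\end{align}
We have $\frac d{dt}\|y\|^2=-2f^\top(p+q)$ and $\dot p+\dot q=-Lf-2\alpha$. Therefore
\begin{align}
\dot Q&=2\tilde F^\top Lf+2(f-\dot c\one)^\top(p+q)\notag\\
&\quad-2\tilde F^\top(Lf+2\alpha)-2f^\top(p+q)\notag\\
&=-4\tilde F^\top\alpha-4\mu\dot c .\label{eq:Qdot}
\end{align}

\begin{lemma}\label{lem:odo}
The vector $F=F^y(s,t)$ satisfies
\begin{gather}
LF\le|Ly(s)|,\label{eq:sub}\\
\|F\|^2+2F^\top|Ly(t)|+\|y(t)\|^2\le\|y(s)\|^2 .\label{eq:odo}
\end{gather}
\end{lemma}

\emph{Proof.} For \eqref{eq:sub}, integrate $\dot p+\dot q\le-Lf$. For \eqref{eq:odo}, integrate \eqref{eq:Qdot} with $c=0$. \qedp

In particular $\|y(t)\|$ is nonincreasing. Multiples of $\one$ are equilibria, and solutions are unique in both time directions. So a solution that does not start at a multiple of $\one$ has $\mu>0$ at all times. For such a solution, fix $\pi$, write $\gamma=\gamma(\pi)$, $\hat p=p/\mu$ and $\hat q=q/\mu$, and define
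\[
\Phi=\mu\big(\gamma^2-\langle\hat p-\pi,\hat q-\pi\rangle_*\big).
\]

\begin{lemma}\label{lem:ctw}
For $s\le t$, we have $\pi^\top F^y(s,t)\le\Phi(s)$.
\end{lemma}

\emph{Proof.} Put $A=\hat p-\pi$ and $B=\hat q-\pi$. Convexity gives $\|A\|_*,\|B\|_*\le\gamma$, so $\Phi\ge0$. By \eqref{eq:pq}, $\dot\mu=-\sum_w\alpha_w$ and
\[
\tfrac d{dt}(\mu A)=-L\Lambda p-\textstyle\sum_w\alpha_w(e_w-\pi).
\]
Since $\one^\top B=0$ and $p^\top\Lambda q=0$, we have $\langle-L\Lambda p,B\rangle_*=\pi^\top\Lambda p$. The same identities hold with $(p,A)$ and $(q,B)$ exchanged. Differentiating $\langle\mu A,\mu B\rangle_*/\mu$ thus gives
\begin{multline*}
\tfrac d{dt}\big(\mu\langle A,B\rangle_*\big)=\pi^\top f\\
+\sum_w\alpha_w\big(\langle A,B\rangle_*-\langle e_w-\pi,A+B\rangle_*\big).
\end{multline*}
The factor that multiplies $\alpha_w$ equals
\[
\langle\hat p-e_w,\hat q-e_w\rangle_*-\|\pi-e_w\|_*^2 ,
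\]
which is at least $-\gamma^2$ by \eqref{eq:green}. Hence $\dot\Phi\le-\pi^\top f$, and the lemma follows by integration. \qedp

\emph{Proof of Theorem \ref{thm:energy}.} We use $Q$ while the mass $\mu$ is large, and $\Phi$ afterwards. Let $y$ be a solution with $\|y(0)\|>0$, the other case being trivial. Fix $T>0$ and $\nu>0$. We show that
\begin{equation}\label{eq:goal}
2\nu\,\pi^\top F^y(0,T)\le\|y(0)\|^2+\nu^2\gamma^2 .
\end{equation}
Taking $\nu=\|y(0)\|/\gamma$ and letting $T\to\infty$ then proves the theorem.

In \eqref{eq:Q}, take $s=0$ and $c(t)=\min_iF^y_i(0,t)$. Then $\dot c\ge0$ and $\tilde F\ge0$. Let $t_1$ be the first time in $[0,T]$ at which $2\mu\le\nu$, or $t_1=T$ if there is none. By \eqref{eq:Qdot},
\begin{equation}\label{eq:phase1}
Q(t_1)+2\nu c(t_1)\le\|y(0)\|^2 .
\end{equation}
From now on all quantities are evaluated at $t_1$. Choose $w$ with $\tilde F_w=0$, and put
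\[
\xi=\pi-e_w,\qquad a=\hat p-e_w,\qquad b=\hat q-e_w .
\]
Then $\pi^\top F^y(0,t_1)=c+\xi^\top\tilde F$. If $t_1=T$, then \eqref{eq:cs} gives $2\nu\xi^\top\tilde F\le Q+\nu^2\gamma^2$, and \eqref{eq:goal} follows from \eqref{eq:phase1}.

Otherwise $2\mu\le\nu$. Note that $\tilde F^\top(p+q)=\mu\tilde F^\top(a+b)$ and $\|y\|=\mu\|a-b\|_*$. Put $\zeta=\nu\xi-\mu(a+b)$. By \eqref{eq:cs},
\begin{align*}
2\nu\xi^\top\tilde F-Q
&=2\zeta^\top\tilde F-\|\tilde F\|^2-\mu^2\|a-b\|_*^2\\
&\le\|\zeta\|_*^2-\mu^2\|a-b\|_*^2\\
&=\nu^2\|\xi\|_*^2-2\nu\mu\langle\xi,a+b\rangle_*+4\mu^2\langle a,b\rangle_* .
\end{align*}
Moreover,
\[
2\nu\Phi=2\nu\mu\big(\gamma^2-\|\xi\|_*^2+\langle\xi,a+b\rangle_*-\langle a,b\rangle_*\big).
\]
Adding the two relations yields
\begin{multline*}
2\nu(\xi^\top\tilde F+\Phi)-Q\le\nu^2\gamma^2\\
-(\nu-2\mu)\big[\nu(\gamma^2-\|\xi\|_*^2)+2\mu\langle a,b\rangle_*\big].
\end{multline*}
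The square bracket is nonnegative by \eqref{eq:green}, so the right side is at most $\nu^2\gamma^2$. By Lemma~\ref{lem:ctw}, $\pi^\top F^y(0,T)\le c+\xi^\top\tilde F+\Phi$. Together with \eqref{eq:phase1}, this gives \eqref{eq:goal}. \qedp

\emph{Proof of Proposition \ref{prop:energy}.} The vector $J$ is finite by Theorem~\ref{thm:energy}. By \eqref{eq:odo}, $\|F^x(0,t)\|\le\|x(0)\|$. Let $t\to\infty$. \qedp

\subsection{Multiscale Analysis}\label{sec:multi}

To prove Theorem~\ref{thm:range}, we split the initial state into localized pieces and show that a piece loses its energy before that energy can cause a long journey. Distances are measured in the metric $\sigma_{ij}=\sqrt{R_{ij}}$. Define the \emph{gain} of node $i$ as
\[
g_i(t)=\max\big\{F^y_i(s,t):\ 0\le s\le t,\ \|y(s)\|\le1\big\},
\]
where $y$ ranges over solutions. The maximum exists by compactness, since adding a multiple of $\one$ to $y$ changes nothing. The function $g_i$ is nondecreasing and $g_i(0)=0$. It is continuous because $|\dot y_i|\le\lambda_i\sqrt{d_i}\,\|y\|$. Furthermore,
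\begin{equation}\label{eq:g}
|g_i(t)-g_j(t)|\le\sigma_{ij},\qquad g_i(t)\le\sqrt{n-1}.
\end{equation}
The first inequality follows from \eqref{eq:cs} and \eqref{eq:odo}. The second follows from the proof of Theorem~\ref{thm:energy}, started at time $s$.

We say that a solution $z$ \emph{originates in} a nonempty set $S\subseteq I$ if $|z(0)|\le\one$ and $z_j(0)=0$ for all $j\notin S$.

\begin{lemma}\label{lem:reflect}
If $z$ originates in $S$, then for every solution $y$ and all $0\le s\le t$,
\[
2\,|\langle y(t),z(t)\rangle|\ \min_{j\in S}F^y_j(s,t)\le\|y(s)\|^2 .
\]
\end{lemma}

\emph{Proof.} Keep the schedule on $[0,t]$ and then play it backwards, using $\Lambda(t-\tau)$ at time $t+\tau$ for $0<\tau\le t$. Let $\tilde y$ be the solution for this new schedule that agrees with $y$ on $[0,t]$. Since $L\Lambda L$ is symmetric, $\langle\tilde y(t+\tau),z(t-\tau)\rangle$ has zero derivative in $\tau$. Hence
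\[
|\langle y(t),z(t)\rangle|=|z(0)^\top L\tilde y(2t)|\le\sum_{j\in S}|(L\tilde y(2t))_j| .
\]
Now apply \eqref{eq:odo} to $\tilde y$ on $[s,2t]$, keep only the middle term on the left, and use $F^{\tilde y}(s,2t)\ge F^y(s,t)$. \qedp

\begin{lemma}\label{lem:damp}
Let $z$ originate in $S$. Let $i\in I$ and $D>0$ satisfy $\sigma_{ij}\le D$ for all $j\in S$. If $s\le t$ and $g_i(t)-g_i(s)\ge10D$, then
\[
\|z(t)\|\le\max\Big\{\frac{\|z(s)\|}4,\ \frac{81}{2D}\Big\}.
\]
\end{lemma}

\emph{Proof.} Put $r=\|z(t)\|$ and suppose that $r>\|z(s)\|/4$. Let the time $s_0$ and the solution $y$ attain the maximum that defines $g_i(t)$, and let $s'=\max\{s_0,s\}$. Then $\|y(s')\|\le1$ and $F_i^y(s',t)\ge g_i(t)-g_i(s)\ge10D$. The two solutions $y^\pm=2z/r\pm y$ satisfy
\[
\|y^\pm(s')\|\le9,\qquad\langle y^\pm(t),z(t)\rangle\ge2r-r=r .
\]
Since $2y=y^+-y^-$, one of them has $F_i^{y^\pm}(s',t)\ge10D$. For that sign, \eqref{eq:cs} and \eqref{eq:odo} give $F_j^{y^\pm}(s',t)\ge10D-9D=D$ for all $j\in S$. Lemma~\ref{lem:reflect} then yields $2rD\le81$. \qedp

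Let $k^*$ be the least integer with $4^{k^*}\ge n$. For each integer $k\le k^*$, put
\[
I_k=\{i\in I:\ d_i\ge4^{-k}\},
\]
and let $C_k$ be a maximal subset of $I_k$ whose points are at mutual $\sigma$-distance greater than $2^k$. The sets $I_k$ increase with $k$, are empty for very negative $k$, and equal $I$ for $k\ge0$. The set $C_{k^*}$ is a single point.

\begin{lemma}\label{lem:count}
$\sum_{k\le k^*}|C_k|\le22n$.
\end{lemma}

\emph{Proof.} Let $0\le k\le k^*$. The points of $C_k$ are at graph distance greater than $4^k$, so the graph balls of radius $\lfloor4^k/2\rfloor$ around them are disjoint. Each ball has at least $\min\{n,4^k/2\}\ge4^{k-1}$ nodes. These levels contribute at most $\sum_{k\ge0}4^{1-k}n=16n/3$.

Let $k<0$ and $i\in C_k$. Call the pair $(k,i)$ \emph{dense} if at least half of the neighbors $j$ of $i$ satisfy $\sigma_{ij}\le2^{k-1}$. For fixed $k$, these sets of close neighbors are disjoint, and each has at least $4^{-k}/2$ elements. So there are at most $\sum_{k<0}2\cdot4^kn=2n/3$ dense pairs.

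If $(k,i)$ is not dense, then $\ell_i:=\sum_{j\in\neigh i}R_{ij}\ge d_i4^k/8$, and hence $1\le d_i4^k\le8\ell_i$. If this holds for $m\ge1$ values of $k$, then $m\le4^{m-1}\le8\ell_i$. By Foster's theorem $\sum_i\ell_i=2(n-1)$, so there are at most $16n$ such pairs. The three contributions add up to $22n$. \qedp

\emph{Proof of Theorem \ref{thm:range}.} On a tree, $\|x(0)\|^2\le(n-1)\osc(x(0))^2$ and $R_{iw}\le n-1$, so the last claim follows from Theorem~\ref{thm:energy}.

For a general graph, fix $T>0$. By translation and scaling in \eqref{eq:lin}, it suffices to show that every solution $y$ with $|y(0)|\le\one$ has $F^y_i(0,T)\le8\cdot10^4\,n$ for all $i$.

\emph{Step 1: a hierarchy.} We build a rooted tree. Its leaves are the nodes of $G$, and its other vertices are the \emph{cells} $(k,i)$ with $i\in C_k$. To each cell $(k-1,j)$ with $k\le k^*$, and to each leaf $j\in I_k\setminus I_{k-1}$, assign a parent $(k,i)$ with $\sigma_{ij}\le2^k$. This is possible because $C_k$ is maximal. The root is the only cell of level $k^*$.

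Let $S_v$ be the set of leaves at or below a vertex $v$, and discard the cells for which it is empty. Summing distances along the tree gives
\begin{equation}\label{eq:radius}
\sigma_{ij}\le2^{k+1}\qquad\text{for }v=(k,i),\ j\in S_v .
\end{equation}
Let $z^v$ be the solution whose initial value equals $y(0)$ on $S_v$ and zero elsewhere. Write $v'\prec v$ if $v'$ is a child of $v$. Then $z^v=\sum_{v'\prec v}z^{v'}$ for each cell, and $z^{\rm root}=y$.

\emph{Step 2: times.} For a leaf put $t_v=0$. For a cell $v=(k,i)$, let $t_v$ be the first time in $[0,T]$ at which $g_i=42\cdot2^k$, or $t_v=T$ if there is none. By \eqref{eq:g}, $t_{\rm root}=T$, and each child $v'$ of $v$ satisfies
\begin{equation}\label{eq:child}
g_i(t_{v'})\le42\cdot2^{k-1}+2^k=22\cdot2^k .
\end{equation}
In particular $t_{v'}\le t_v$.

\emph{Step 3: energies.} For a vertex $v$ whose parent has level $k$, put
\[
A_v=2^k\|z^v(t_v)\|\ \text{ if }t_v<T,\qquad A_v=0\ \text{ if }t_v=T .
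\]
A leaf $j\in I_k\setminus I_{k-1}$ has $A_j\le2^k\sqrt{d_j}\le2$.

Let $v=(k,i)$ be a cell with $t_v<T$, and let $s=\max_{v'\prec v}t_{v'}$. The energy of each $z^{v'}$ is nonincreasing, so $2^k\|z^v(s)\|\le\sum_{v'\prec v}A_{v'}$. By \eqref{eq:child}, $g_i(t_v)-g_i(s)\ge20\cdot2^k$. In view of \eqref{eq:radius}, Lemma~\ref{lem:damp} applies with $D=2^{k+1}$ and gives
\[
A_v=2^{k+1}\|z^v(t_v)\|\le\frac12\sum_{v'\prec v}A_{v'}+\frac{81}2 .
\]
Let $\Sigma$ be the sum of $A_v$ over all vertices other than the root. By Lemma~\ref{lem:count}, $\Sigma\le2n+\Sigma/2+\frac{81}{2}\cdot22n$. Hence $\Sigma\le1786\,n$.

\emph{Step 4: fuel.} Put
\[
h^v=F^{z^v}(0,t_v)+|z^v(0)|,\qquad B_v=\max_{j\in I}h^v_j .
\]
For $j\notin S_v$, inequality \eqref{eq:sub} gives
\[
(Lh^v)_j\le\Big|\sum_{l\in\neigh j}z^v_l(0)\Big|-\sum_{l\in\neigh j}|z^v_l(0)|\le0 .
\]
By the maximum principle, $h^v$ attains its maximum at some $j\in S_v$. If $v=(k,i)$, then $g_j(t_v)\le44\cdot2^k$ by \eqref{eq:g} and \eqref{eq:radius}. Therefore
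\[
B_v\le\sum_{v'\prec v}\big(h^{v'}_j+F_j^{z^{v'}}(t_{v'},t_v)\big)\le\sum_{v'\prec v}(B_{v'}+44A_{v'}).
\]
Here, if $t_{v'}=T$, the interval $[t_{v'},t_v]$ is a point and contributes nothing. Leaves have $B_v\le1$. Summing over the tree,
\[
\max_iF^y_i(0,T)\le B_{\rm root}\le n+44\Sigma\le78585\,n ,
\]
as required. \qedp

\subsection{Construction of the Attacks}

For $U\subseteq I$, let $P_U$ be the map that replaces $x_i$ by $x_i-(Lx)_i/(4d_i)$ simultaneously for all $i\in U$. A \emph{plan} is a finite sequence $U_1,\dots,U_m$ of nonempty subsets of $I$. It defines
\[
x^0=x(0),\quad x^k=P_{U_k}x^{k-1},\quad J^k=\sum_{l=1}^k|x^l-x^{l-1}| .
\]
These vectors do not depend on $\varepsilon$ or $\theta(0)$. Put $\varphi^k=\theta(0)+J^k$.

\begin{lemma}\label{lem:plan}
Suppose that for all $k=1,\dots,m$ and all $i\in U_k$:
\begin{enumerate}
\item[(a)] $(Lx^{k-1})_i$ is zero or has modulus at least $\varepsilon$;
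\item[(b)] $\varphi^{k-1}_j-\varphi^{k-1}_i$ is zero for $j\in U_k$, and lies outside $\varepsilon\mathbb Q$ for $j\notin U_k$.
\end{enumerate}
Then some attack with $m$ bounded intervals gives $J\ge J^m$.
\end{lemma}

\emph{Proof.} The duration of a move equals the fuel it uses, and a rest of node $j$ lasts $\Delta_j$. Consider a node $j$ that has used fuel $J_j^{k-1}$ and is kept jammed. From some time on, its attempts occur exactly at the points of $\varphi_j^{k-1}+\Delta_j\mathbb Z$.

Start jamming at time $0$. To execute step $k$, choose $i\in U_k$ and a time $t_k\in\varphi^{k-1}_i+(\varepsilon/4)\mathbb Z$. Take it later than all $\theta_j(0)$ and so late that all earlier steps are complete. By (b), the nodes that make an attempt at $t_k$ are exactly those of $U_k$. Free the medium at $t_k$ and, if $k<m$, jam it again before the next attempt of any node. By (a), the moves started at $t_k$ have displacement $x^k-x^{k-1}$. \qedp

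We also need the convergence of repeated sweeps. Let $W$ be a nonempty proper subset of $I$. Apply maps $P_U$ with $U\subseteq W$, in such a way that each node of $W$ is used in any $|W|$ consecutive steps. A step $\chi=P_Ux-x$ satisfies $2\langle x,\chi\rangle=-8\sum_id_i\chi_i^2$ and $\|\chi\|^2\le2\sum_id_i\chi_i^2$, so it lowers $\|x\|^2$ by at least $6\sum_id_i\chi_i^2$. The steps therefore tend to zero, and so does $(Lx)_i$ for each $i\in W$. The principal submatrix of $L$ indexed by $W$ is invertible. Hence the iterates converge to the harmonic extension of their values outside $W$.

\emph{Proof of Theorem \ref{thm:lower}.} For any fixed plan, (a) holds when $\varepsilon$ is small. If the plan consists of singletons, then for each $\varepsilon$ condition (b) fails only for $\theta(0)$ in a countable union of hyperplanes. For (i) and (ii) it is thus enough to exhibit a plan of singletons with large $J^m$.

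(i) Let $w$ attain the maximum in $\gamma=\gamma(\pi)$, and let $x(0)=L^+(\pi-e_w)$. Then $\|x(0)\|=\gamma>0$. Update the nodes of $I\setminus\{w\}$ cyclically. The iterates tend to $x_w(0)\one$, and so
\[
\pi^\top J^m\ge\pi^\top(x^0-x^m)\longrightarrow(\pi-e_w)^\top x(0)=\gamma\|x(0)\| .
\]
It remains to take $m$ large.

(ii) The plan has stages $r=1,\dots,n-1$. In stage $r$, update the nodes $1,\dots,r$ cyclically. Their states converge to $\bar x_{r+1}$, and we end the stage when all are within $(1-\beta)/2$ of this value. Node $i$ travels at least $\beta$ in each of the stages $i,\dots,n-1$.

(iii) Take $x_i(0)=(-1)^i(\frac12-i\delta)$ with $0<\delta<1/(2n)$, and let $U_1=I$. The entries of $4J^1$ are $1-3\delta$ for $i=1$, then $1-2i\delta$ for $1<i<n$, and $1-(2n-1)\delta$ for $i=n$. Since $n\ge3$, they are strictly decreasing.

Continue with the stages of (ii), but whenever node $i$ is due, update it together with all nodes that have used exactly the same fuel so far. During stage $r$, a node $j>r$ has used $J^1_j$, which is less than the fuel of every node $i\le r$. Hence only the nodes $1,\dots,r$ are updated, and their states converge to $x^1_{r+1}$. As $\delta\to0$, the vector $x^1$ tends to $P_I\bar x=\bar x/2$. For small $\delta$ and long enough stages we thus obtain $J_i^m\ge\beta(n-i)/2$ for all $i$. By construction, the differences in (b) vanish for $j\in U_k$ and are nonzero for $j\notin U_k$. So (b) holds for all but countably many $\varepsilon$. \qedp

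\section{Example}

We compare the attacks on the path with nominal operation. Let $0<\delta\le1/6$, and suppose that $|x(0)-\bar x|\le\delta\one$, $\theta(0)\le\delta\one$ and $\varepsilon\le\delta$. Up to time $t_0=\frac12-2\delta$, every node has $(-1)^ix_i\ge\delta$, because speeds are at most one. Without DoS, node $i$ therefore moves towards zero throughout $[\theta_i(0),t_0]$, and $|x(t_0)|\le4\delta\one$. The bound for trees, applied from time $t_0$, gives
\[
J_i\le\tfrac12+8(n-1)\delta\qquad\text{in the absence of DoS}.
\]
As $\delta\to0$ and $\beta\to1$, the attack of Theorem~\ref{thm:lower}(ii) thus multiplies the fuel of node $1$ by a factor that approaches $2(n-1)$. With clocks started together, the attack of part (iii) achieves a factor of nearly $n-1$ or more.

For $n=5$, the limiting signs of the states in part (ii) are
\[
\begin{array}{c|ccccc}
\text{stage}&x_1&x_2&x_3&x_4&x_5\\\hline
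0&-&+&-&+&-\\
1&+&+&-&+&-\\
2&-&-&-&+&-\\
3&+&+&+&+&-\\
4&-&-&-&-&-
\end{array}
\]
and the limiting distances are $(4,3,2,1,0)$. This vector gives equality in Proposition~\ref{prop:energy}, and in Theorem~\ref{thm:energy} for node $1$. Its sum is $10$, while Theorem~\ref{thm:energy} with uniform $\pi$ bounds the total fuel by $\sqrt{120}<11$ for every $\varepsilon$. The Lyapunov bound $\|\bar x\|^2/\varepsilon$ is already $200$ at $\varepsilon=0.02$.

\section{Conclusion}

An informed attacker with a single on/off switch can raise an agent's fuel consumption by a factor of order $n$, while respecting the PoC condition with suitable offsets. On a connected undirected graph, no attack makes an agent travel more than a constant times $n$ times the initial range, whatever the sensitivity. In terms of the initial energy, the best constant that is uniform in the sensitivity and the clocks is given by effective resistance.

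We have not tried to optimize the constant in Theorem~\ref{thm:range}, and we do not know whether the bound $(n-1)\osc(x(0))$ for trees holds on all graphs. The worst case for prescribed offsets $\eta$ and $\kappa$ is also not determined here.

\end{document}
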